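\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Limits of Borrowing Information Across Clusters\\ in Multilevel Covariance Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel covariance regression gives each cluster its own covariate-associated projection. The projections are tied together by a von Mises-Fisher distribution, so that clusters with little data can borrow information from the others. This paper determines exactly how much can be borrowed. Suppose there are $m$ clusters with $N$ observations each, in dimension $p\gg N$. When $(p/N)^k\ll m\ll(p/N)^{k+1}$, the minimax angular error for the population direction converges to an explicit positive constant, given in terms of the $k$th Chebyshev polynomial. The risk is therefore a staircase with infinitely many steps. The limiting risk for a cluster-specific projection is also found. Both are attained by a single eigenvector computation. The population direction can be estimated consistently if and only if $\log m/\log(2+p/N)\to\infty$. This condition is also sufficient for the regression coefficients, and it is necessary for the effect of a binary covariate when $p\ge N^{1+\epsilon}$. In that regime no polynomial number of clusters gives consistency, whereas $m\gg p/N$ is enough to recover a projection shared by all clusters. The lower bounds come from a new comparison inequality for Gaussian samples with randomly rotated covariance matrices.
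\end{abstract}

\section{Introduction}

Brain functional connectivity is usually summarized by the covariance matrix of functional magnetic resonance imaging (fMRI) signals. A central goal is to find networks whose connectivity depends on characteristics such as sex or age. The spatial layout of these networks itself differs between people \citep{bijsterbosch}. A population study must therefore combine many groups of scans, each expressing its own version of a network, and a single group may have too little data to locate that version.

Covariate-assisted principal regression \citep{zhao21} seeks a projection whose variance is log-linear in the covariates. Its high-dimensional and longitudinal versions \citep{zhao21b,zhao24} keep one projection for all subjects, in the tradition of common principal components \citep{flury}. \citet{green} removed this restriction. Their multilevel model, MCAP, draws a projection for each cluster from a von Mises-Fisher distribution, with the aim of borrowing information across clusters. Without covariates, eigenvectors are partially pooled by \citet{hoff} and \citet{mauri}.

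Existing theory does not say how far such borrowing can go. \citet{green} prove consistency under an identifiability assumption when the dimension is fixed and every cluster grows, so that each cluster eventually determines its own projection. In high dimension, \citet{fan} and \citet{duchi} allow heterogeneous groups but require the target subspace to be shared exactly. \citet{du} and \citet{yang} obtain sharp recovery thresholds for correlated spikes, with a fixed number of views and a specified noise model. These results leave open the case that motivates a multilevel model: many clusters, a different direction in each, an unknown remainder of the covariance matrix, and too few observations in any one cluster.

We solve this case in the minimax sense. With $m$ clusters of $N$ observations in dimension $p$, the problem is governed by the integer part $k$ of $\log m/\log(p/N)$. The data determine the across-cluster average of any polynomial of degree $k$ in the cluster-level matrices. We show that, in the worst case, they reveal nothing more about the population direction. The optimal estimator filters each cluster with a Chebyshev polynomial before pooling. Its limiting risk has a closed form (Theorem~\ref{thm:exact}), which leads to a necessary and sufficient condition for consistency (Theorem~\ref{thm:consistent}). Multilevel principal component analysis (PCA) is a special case.

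Several ingredients have precedents. Chebyshev filters are classical in eigenvalue computation \citep{saad}. Pairing polynomial estimators with moment-matching lower bounds goes back to \citet{lepski}; see also \citet{wu}, and \citet{tian} for populations of small samples. Technically, the closest works are those of \citet{kong17,kong18}. They estimate powers of a single covariance matrix without bias from $o(p)$ observations, and so estimate its spectrum and, at optimal order, the explained variance of a regression. Our target is a $p$-dimensional parameter of a mixing distribution, and we seek the exact constant. This requires a sharp bound on the information in one cluster, for priors whose directions are exactly von Mises-Fisher. That bound, Lemma~\ref{lem:compare}, is the main technical contribution.

Section~\ref{sec:motivation} describes the motivating design question. Section~\ref{sec:model} gives the model, the estimator and the theorems. Section~\ref{sec:num} evaluates the risk formula, and Section~\ref{sec:discussion} discusses its scope. All proofs are in the Appendix.

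\section{Motivation: More Clusters or Larger Clusters}
\label{sec:motivation}

\citet{green} analyze $17$ age clusters from the Human Connectome Project using $p=75$ regions. Their smallest cluster has $24$ subjects with $229$ time points each, or $N=5{,}496$ observations. At this resolution $N$ far exceeds $p$, and our lower bounds do not apply. The same project also provides signals at about $91{,}000$ locations \citep{glasser}, where spatial differences between networks can be studied directly. There $p/N$ is about $17$ for that cluster, and it is much larger if each subject is treated as a cluster.

When $p\gg N$, one hopes that the number of clusters can make up for their size. Group PCA of concatenated scans \citep{smith} relies on this idea. With a common direction the hope is justified, since what matters is whether the total sample size $mN$ exceeds $p$. With random directions, the pooled matrix mixes the network of interest with other networks that respond to the covariate more weakly. Removing them calls for a nonlinear operation inside each cluster, where data are scarce. This is an incidental parameter problem in the sense of \citet{neyman}, and we ask how many clusters are needed to overcome it.

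\section{Model and Methods}
\label{sec:model}

Section~\ref{sub:method} defines the class of models and the risks. Section~\ref{sub:alg} constructs the estimator, and Section~\ref{sub:asymp} states the results.

There are $m$ clusters, each with $n$ units, and each unit has $T$ observations. Let $N=nT$. For unit $j$ of cluster $i$, we observe a covariate $x_{ij}\in\R^q$ and vectors $y_{ij1},\dots,y_{ijT}\in\R^p$. Given all covariates and latent variables, the $y_{ijt}$ are independent $\mathcal N(0,\Sigma_{ij})$. Let $S_{ij}=T^{-1}\sum_ty_{ijt}y_{ijt}^\top$. The model of \citet{green} has the form
\begin{equation}\label{eq:model}
\log(\gamma_i^\top\Sigma_{ij}\gamma_i)=x_{ij}^\top\beta_i,\qquad \gamma_i\sim\mathrm{vMF}(\gamma,\kappa),\qquad \E\beta_i=\beta .
\end{equation}
Here $\mathrm{vMF}(\gamma,\kappa)$ has density proportional to $\exp(\kappa\gamma^\top\gamma_i)$ on the unit sphere, and $\beta_i$ collects the fixed and random effects. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

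\subsection{Methods}
\label{sub:method}

Equation~\eqref{eq:model} alone does not single out $\gamma_i$, so a separation condition is needed. We take $\gamma_i$ to be the component that responds most strongly to a given contrast of the covariates.

The following do not depend on $p$: a bounded random vector $x\in\R^q$ with first coordinate one and $\E xx^\top\succ0$, a bounded function $w$, and constants $c>0$, $K>1$ and $r,\rho\in(0,1)$.

\begin{assumption}\label{as:class}
The clusters are independent and identically distributed. Cluster $i$ has a latent variable $\cZ_i$, which includes $(\gamma_i,\beta_i)$, and the following hold.
\begin{description}
\item[(C1)] Given $\cZ_i$, the pairs $(x_{ij},\Sigma_{ij})$, $j\le n$, are independent and identically distributed, $x_{ij}$ has the law of $x$, and $K^{-1}I\preceq\Sigma_{ij}\preceq KI$.
\item[(C2)] Model~\eqref{eq:model} holds, $\beta_i$ is independent of $\gamma_i$, and $\gamma_i$ is an eigenvector of $\Sigma_{ij}$.
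\item[(C3)] The effect matrix $D_i=\E\{w(x_{ij})(\Sigma_{ij}-cI)\mid\cZ_i\}$ has eigenvalue at least $1$ along $\gamma_i$. Its other eigenvalues lie in $[-r,r]$.
\end{description}
\end{assumption}

For a contrast, $\E w(x)=0$ and $c$ plays no role. For example, $D_i$ may be the difference between the mean covariance matrices of males and females in cluster $i$. The value $1$ in (C3) only fixes the scale of $w$, and $r$ is the relative strength of the competing components. Taking $x=1$ and $w=1/(\lambda-c)$ with $\lambda>c$ gives multilevel PCA, with leading eigenvalue at least $\lambda$ and the others within $r(\lambda-c)$ of $c$.

\begin{assumption}\label{as:regime}
\leavevmode
\begin{enumerate}[(a)]
\item There is $\beta^\circ$ such that $g(x)=\exp(x^\top\beta^\circ)-c$ satisfies $\E\{w(x)g(x)\}=1$, and $c+ug(x)$ stays in a compact subset of $(K^{-1},K)$ for $u\in[-r,1]$.
\item The quantities $m,n,T,\kappa$ depend on $p$. As $p\to\infty$, $\E(\gamma^\top\gamma_i)\to\rho$, $\log m=o(p)$ and $\log p=o(mn)$.
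\end{enumerate}
\end{assumption}

Part (a) says that (C1) leaves room for the extreme case of (C3). If $\E w(x)=0$ and $\E\{w(x)\exp(x^\top\beta^\circ)\}=1$, it holds with $c=\sup_x\exp(x^\top\beta^\circ)$ once $K$ is large. In part (b), $\rho$ is the typical cosine between a cluster's direction and the population direction.

Let $\cP$ be the class of models satisfying Assumption~\ref{as:class}, with $\gamma$ arbitrary. For unit vectors, let $\angle(u,v)=\arccos|u^\top v|$. The minimax risks for the population direction and for a cluster-specific direction are
\[
\mathcal R=\inf_{\hat\gamma}\sup_{\cP}\E\,\angle(\hat\gamma,\gamma),\qquad
\mathcal R_1=\inf_{\hat\gamma_1}\sup_{\cP}\E\,\angle(\hat\gamma_1,\gamma_1).
\]
The infima run over all estimators based on all $m$ clusters.

\subsection{Algorithm}
\label{sub:alg}

Let $\mathcal T_k$ be the Chebyshev polynomial, defined by $\mathcal T_k(\cos t)=\cos kt$, and put
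\[
\omega=\operatorname{arccosh}(1/r),\qquad \tau_k=\mathcal T_k(1/r)=\cosh(k\omega).
\]
The matrix $\mathcal T_k(D_i/r)$ has eigenvalue at least $\tau_k$ along $\gamma_i$, and its other eigenvalues lie in $[-1,1]$. It cannot be estimated accurately within one cluster. It can, however, be estimated without bias, and the errors then average out across clusters. Algorithm~\ref{alg} does this.

\begin{algorithm}[ht]
\caption{Filtered pooling of degree $k\ge1$.}\label{alg}
\begin{algorithmic}[1]
\State In each cluster, form $k$ disjoint batches $J_1,\dots,J_k$ of $n'=\lfloor n/k\rfloor$ units.
\State Set $\hat D_i^{(b)}=(n')^{-1}\sum_{j\in J_b}w(x_{ij})(S_{ij}-cI)$ for $b=1,\dots,k$.
\State Write $\mathcal T_k(u/r)=\sum_{d=0}^k\theta_du^d$ and set
$\hat M=\theta_0I+\sum_{d=1}^k\theta_d\,m^{-1}\sum_{i}\hat D_i^{(1)}\cdots\hat D_i^{(d)}$.
\State Return a unit eigenvector $\hat\gamma$ for the largest eigenvalue of $(\hat M+\hat M^\top)/2$.
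\end{algorithmic}
\end{algorithm}

For $k=1$ this is ordinary pooling. The algorithm does not use $\kappa$ or the law of $\beta_i$. By Horner's rule, multiplying a vector by $\hat M$ or $\hat M^\top$ costs $O(mNp)$ operations, so no $p\times p$ matrix needs to be stored.

\subsection{Asymptotic properties}
\label{sub:asymp}

Let $\Delta=2+p/N$. For $k\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi_k=\begin{cases}
\pi/2, & \rho^2(1+\tau_k)<2,\\[6pt]
\dfrac12\arcsin\dfrac{2\sqrt{1-\rho^2}}{\rho^2\sinh(k\omega)}, & \rho^2(1+\tau_k)>2 .
\end{cases}
\end{equation}
The condition in the second line is equivalent to the argument of the arcsine being less than one.

\begin{theorem}\label{thm:exact}
Suppose Assumption~\ref{as:regime} holds, and fix an integer $k\ge0$ with $\rho^2(1+\tau_k)\ne2$.
\begin{enumerate}[(i)]
\item If $n\ge k$ and $m/\Delta^k\to\infty$, then $\limsup\mathcal R\le\Phi_k$ and $\limsup\mathcal R_1\le\arccos(\rho\cos\Phi_k)$. For $k\ge1$, Algorithm~\ref{alg} attains the first bound, and it attains the second when applied to clusters $2,\dots,m$.
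\item If $m/\Delta^{k+1}\to0$, then $\liminf\mathcal R\ge\Phi_k$ and $\liminf\mathcal R_1\ge\arccos(\rho\cos\Phi_k)$.
\end{enumerate}
In particular, if $n\ge k$ and $(p/N)^k\ll m\ll(p/N)^{k+1}$, then
\[
\mathcal R\longrightarrow\Phi_k,\qquad \mathcal R_1\longrightarrow\arccos(\rho\cos\Phi_k).
\]
\end{theorem}

The proof is in Sections~\ref{app:upper}--\ref{app:lower}. Between consecutive powers of $p/N$, additional clusters leave the limiting risk unchanged. As long as $\rho^2(1+\tau_k)<2$, no estimator improves on a random guess in the worst case, even if $mN\gg p$. After that the risk falls below $\pi/4$, and $\Phi_k\sim2\rho^{-2}(1-\rho^2)^{1/2}e^{-k\omega}$ for large $k$. Reaching a small fixed error $\epsilon$ thus takes $(p/N)^{k}$ clusters with $k=\omega^{-1}\log(1/\epsilon)+O(1)$. For $\gamma_1$, the optimal risk is attained without using the data of cluster $1$ at all.

The lower bound uses only well-behaved models. In each of them the coefficients are constant and known, and all covariance matrices in a cluster share a full eigenbasis. When $x^\top\beta^\circ$ is not constant, they also satisfy the generalized eigenvalue condition (A4) of \citet{green}.

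Call a parameter \emph{estimable} if some estimator converges to it in probability, uniformly over $\cP$. For $\gamma$, convergence is up to sign.

\begin{theorem}\label{thm:consistent}
Suppose Assumption~\ref{as:regime} holds and $m,n\to\infty$.
\begin{enumerate}[(i)]
\item The direction $\gamma$ is estimable if and only if
\begin{equation}\label{eq:iff}
\frac{\log m}{\log(2+p/N)}\longrightarrow\infty .
\end{equation}
\item Under~\eqref{eq:iff}, the coefficient $\beta$ is estimable.
\item Suppose $x=(1,x_1)^\top$ with $x_1$ binary, $\E w(x)=0$, and $p\ge N^{1+\epsilon}$ for some $\epsilon>0$. Then~\eqref{eq:iff} is necessary for the coefficient of $x_1$ to be estimable, even if $\gamma$ and $\kappa$ are known.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:consistent}. For comparison, suppose that all $\gamma_i$ equal $\gamma$, or that $r=0$. Lemma~\ref{lem:noise} then shows that ordinary pooling recovers $\gamma$ as soon as $m/\Delta\to\infty$. Any fixed amount of heterogeneity, together with competing components of any fixed strength, raises this linear requirement to a superpolynomial one.

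\section{Numerical Illustration}
\label{sec:num}

Table~\ref{tab} evaluates~\eqref{eq:Phi}; its entries are limits and not simulation results. With $\rho^2=0.8$ and $r=0.5$, ordinary pooling is optimal on the first step and has an error of $20^\circ$. Once $m\gg(p/N)^2$, the quadratic filter reduces this to under $5^\circ$. With $\rho^2=0.5$ and $r=0.8$, nothing can be guaranteed until $m$ reaches the order $(p/N)^3$.

\begin{table}[ht]
\caption{Limiting minimax error $\Phi_k$, in degrees, when $(p/N)^k\ll m\ll(p/N)^{k+1}$.}\label{tab}
\begin{center}
\begin{tabular}{cc rrrr}
\hline
$\rho^2$ & $r$ & $k=1$ & $k=2$ & $k=3$ & $k=4$\\
\hline
0.8 & 0.5 & 20.1 & 4.6 & 1.2 & 0.3\\
0.8 & 0.8 & 90 & 18.3 & 8.2 & 4.0\\
0.5 & 0.5 & 90 & 12.0 & 3.1 & 0.8\\
0.5 & 0.8 & 90 & 90 & 23.0 & 10.4\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}
\label{sec:discussion}

Borrowing information across clusters does work in high dimension. The population direction and the covariate effects can be recovered even when no cluster-specific direction can be. The worst-case cost, however, is not measured by the total sample size. Multiplying $m$ by $p/N$ gains one step of the staircase, whereas reducing $p/N$ to its square root doubles $\log m/\log(p/N)$. When networks vary across clusters, this favors larger clusters or coarser parcellations over more clusters.

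The results have limitations. First, (C1) bounds the random effects, which \citet{green} take to be Gaussian, and it excludes cluster-level covariates. The lower bounds persist with an added Gaussian random intercept, because rescaling each cluster by an independent factor cannot add information. Second, the upper bound uses the eigenvector condition in (C2) and a known pair $(w,r)$. Third, we have not determined the risk at the transitions $m\asymp(p/N)^k$, in the boundary case $\rho^2(1+\tau_k)=2$, or for $\beta$. Finally, the bounds concern an unstructured worst case. Sparsity or spatial smoothness may reduce the cost, and Theorem~\ref{thm:consistent} shows that some further assumption is needed to do so.

\appendix
\section*{Appendix}
\section{Theory and Proof}

Throughout, $p$ is large. The positive constants $C$ and $c_0$ may depend on any fixed quantity, including $k$, but not on $p,m,n,T$ or the model in $\cP$. Convergence in probability is uniform over $\cP$. The arguments apply equally along subsequences.

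\subsection{Standard facts}

\begin{description}
\item[(F1)] Write $\gamma_i=a\gamma+(1-a^2)^{1/2}u$. Then $u$ is uniform on the unit sphere of $\gamma^\perp$, and $a$ has density proportional to $e^{\kappa a}(1-a^2)^{(p-3)/2}$. The negative logarithm of this density has second derivative at least $p-3$. Concentration for strongly log-concave laws and for the sphere gives, for fixed $\epsilon>0$ and every unit $v$,
\[
\Pr(|v^\top\gamma_i-\rho\,v^\top\gamma|>\epsilon)\le Ce^{-c_0p}.
\]
Hence $\|\E\gamma_i\gamma_i^\top-\rho^2\gamma\gamma^\top\|\to0$. For bounded $\psi$ and $m\to\infty$, a variance bound in Frobenius norm then gives
\begin{equation}\label{eq:lln}
\Big\|\frac1m\sum_i\psi(\beta_i)\gamma_i\gamma_i^\top-\E\psi(\beta_1)\,\rho^2\gamma\gamma^\top\Big\|=o_P(1).
\end{equation}

\item[(F2)] Let a $p\times p$ matrix $H$ be a function of $J$ independent variables, each of which can change $H$ by at most $h$ in operator norm. Then $\Pr(\|H-\E H\|\ge t)\le2p\exp\{-t^2/(8Jh^2)\}$. This is Corollary 7.5 of \citet{tropp}, applied to the symmetric dilation.

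\item[(F3)] Let $Z$ be a $\nu\times N$ standard Gaussian matrix, with $\nu\ge2N$ and $\nu$ large. The $L^8$ norms of $\|Z^\top Z/\nu-I\|$ and $\|\nu(Z^\top Z)^{-1}\|$ are at most $C\sqrt{N/\nu}$ and $C$, respectively (\citealp[Theorem 4.6.1]{vershynin}; \citealp[Proposition 10.4]{halko}).

\item[(F4)] Let $d_W$ be the quadratic Wasserstein distance. Let $(Y_s)_{0\le s\le1}$ be a random $C^1$ path in a Euclidean space, with $\sup_s(|Y_s|+|\dot Y_s|)\in L^2$. Its laws solve the continuity equation with velocity $\E(\dot Y_s\mid Y_s)$. By \citet[Theorem 8.3.1]{ambrosio},
\[
d_W(\mathrm{law}\,Y_0,\mathrm{law}\,Y_1)\le\int_0^1\|\E(\dot Y_s\mid Y_s)\|_{L^2}\,ds .
\]

\item[(F5)] The Kullback--Leibler divergence $\KL$ is jointly convex. Applying this to a coupling gives $\KL\{P*\mathcal N(0,\sigma^2I)\,\|\,Q*\mathcal N(0,\sigma^2I)\}\le d_W(P,Q)^2/(2\sigma^2)$. Also, $\KL\{\mathcal N(0,\Sigma)\|\mathcal N(0,\Sigma')\}\le C\|\Sigma-\Sigma'\|_F^2$ if both spectra lie in $[K^{-1},K]$.

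\item[(F6)] Let $f$ be uniform on the unit sphere of a subspace of $\R^p$ of dimension at least $p-2$, and let the data have law $P_f$ given $f$. Suppose $\sup_f\KL(P_f\|Q)=o(p)$ for some $Q$. Then $\hat v^\top f=o_P(1)$ for every unit-vector statistic $\hat v$. Indeed, if the data are drawn from $Q$ independently of $f$, the event $|\hat v^\top f|>\epsilon$ has probability at most $e^{-c_0p}$. By the data processing inequality, its true probability is at most $\{o(p)+\log2\}/(c_0p)$.
\end{description}

\subsection{Proof of Theorem~\ref{thm:exact}(i)}
\label{app:upper}

For later use, we allow batch $b$ to have its own fixed bounded weight $w_b$. Define $D_i^{(b)}$ and $\hat D_i^{(b)}$ as in (C3) and Algorithm~\ref{alg}, with $w_b$ in place of $w$.

\begin{lemma}\label{lem:noise}
Suppose (C1) holds, $n\ge k$, $m/\Delta^k\to\infty$, $\log m=o(p)$ and $\log p=o(mn)$. Then for $1\le d\le k$,
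\[
\Big\|\frac1m\sum_i\big(\hat D_i^{(1)}\cdots\hat D_i^{(d)}-D_i^{(1)}\cdots D_i^{(d)}\big)\Big\|=o_P(1).
\]
\end{lemma}

\begin{proof}
Let $\tilde D_i^{(b)}$ be $\hat D_i^{(b)}$ with $\Sigma_{ij}$ in place of $S_{ij}$. Given the $\cZ_i$, the matrix $m^{-1}\sum_i\tilde D_i^{(1)}\cdots\tilde D_i^{(d)}$ has mean $m^{-1}\sum_iD_i^{(1)}\cdots D_i^{(d)}$. Each pair $(x_{ij},\Sigma_{ij})$ changes it by at most $C/(mn)$. By (F2), it differs from its mean by $o_P(1)$. It remains to compare $\hat D$ with $\tilde D$, and for this we condition on all $(x_{ij},\Sigma_{ij})$.

For $0\le s\le d$, let $B_{is}=\hat D_i^{(d-s+1)}\cdots\hat D_i^{(d)}$ be the product of the last $s$ factors, with $B_{i0}=I$. Put $\alpha_s=\|m^{-1}\sum_iB_{is}^\top B_{is}\|$. Let $s<d$ and $b=d-s$, and let $L_i$ be matrices that do not depend on the observations in batch $b$. We claim that, with probability at least $1-2e^{-p}$,
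\begin{equation}\label{eq:bern}
\Big\|\frac1m\sum_iL_i(\hat D_i^{(b)}-\tilde D_i^{(b)})B_{is}\Big\|
\le C\max_i\|L_i\|\Big\{\sqrt{\frac{\Delta\alpha_s}{m}}+\frac\Delta m\max_i\|B_{is}\|\Big\}.
\end{equation}
To see this, condition on the other batches and evaluate the bilinear form at unit vectors $v,v'$. It is a sum of $mn'T$ independent centered variables. Those from cluster $i$ have sub-exponential norm at most $C\|L_i\|\,|B_{is}v'|/(mN)$. The squares of these norms sum to at most $C\max_i\|L_i\|^2\alpha_s/(mN)$. Bernstein's inequality and a union bound over two $1/4$-nets of size $9^p$ give~\eqref{eq:bern}.

Let $\bar S_i^{(b)}$ be the unweighted average of the $S_{ij}$ in batch $b$. Taking the weight equal to one shows that~\eqref{eq:bern} also holds for $\bar S_i^{(b)}-\E\bar S_i^{(b)}$. Apply this to a single cluster with identity matrices on both sides. Since $\log m=o(p)$, we get $\max_{i,b}\|\bar S_i^{(b)}\|\le C\Delta$ with probability tending to one. On this event $\max_i\|B_{is}\|\le C\Delta^s$.

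Up to a bounded multiple of $I$, $\hat D_i^{(b)}$ equals $Y\Omega Y^\top/(n'T)$, where $Y$ holds the observations of the batch and $\Omega$ is diagonal and bounded. Therefore
\[
(\hat D_i^{(b)})^2\preceq C\|\bar S_i^{(b)}\|\bar S_i^{(b)}+CI\preceq C\Delta\bar S_i^{(b)}+CI .
\]
Using~\eqref{eq:bern} for $\bar S_i^{(b)}$ with $L_i=B_{is}^\top$ gives
\[
\alpha_{s+1}\le C\Delta\Big[\alpha_s+\Delta^s\big\{\sqrt{\Delta\alpha_s/m}+\Delta^{s+1}/m\big\}\Big].
\]
As $\alpha_0=1$ and $m\ge\Delta^k$, induction yields $\alpha_s\le C\Delta^s$ for $s\le d$.

Finally,
\[
\hat D_i^{(1)}\cdots\hat D_i^{(d)}-\tilde D_i^{(1)}\cdots\tilde D_i^{(d)}
=\sum_{b=1}^d\tilde D_i^{(1)}\cdots\tilde D_i^{(b-1)}(\hat D_i^{(b)}-\tilde D_i^{(b)})B_{i,d-b}.
\]
The left factors are bounded. By~\eqref{eq:bern}, the average over $i$ has norm at most $C(\sqrt{\Delta^d/m}+\Delta^d/m)$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
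Write $\tau=\tau_k$. If $\rho^2(1+\tau)<2$, both bounds equal $\pi/2$ and there is nothing to prove. Suppose $\rho^2(1+\tau)>2$.

The eigenvalue of $D_i$ along $\gamma_i$ is a function of $\beta_i$. So (C3) gives
\[
\mathcal T_k(D_i/r)=\psi(\beta_i)\gamma_i\gamma_i^\top+H_i,\qquad \tau\le\psi(\beta_i)\le C,\qquad \pm H_i\preceq I-\gamma_i\gamma_i^\top .
\]
Fix a small $\epsilon>0$, and let $\bar\tau=\E\psi(\beta_1)\ge\tau$. By Lemma~\ref{lem:noise} and~\eqref{eq:lln}, with probability tending to one,
\[
(\hat M+\hat M^\top)/2=\bar\tau\rho^2\gamma\gamma^\top+H,\qquad \pm H\preceq B:=(1+\epsilon)I-\rho^2\gamma\gamma^\top .
\]
For $s\in[0,1]$, let $M_s=\bar\tau\rho^2\gamma\gamma^\top+sH$. Its largest eigenvalue is at least $\gamma^\top M_s\gamma\ge\rho^2(1+\tau)-1-\epsilon$, and its second is at most $1+\epsilon$. The largest eigenvalue is therefore simple. The angle $\phi_s$ between its unit eigenvector $u$ and $\gamma$ is continuous in $s$, and $\phi_0=0$.

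Choose the sign of $u$ and a unit vector $v\perp u$ so that $\gamma=u\cos\phi_s+v\sin\phi_s$. We have $v^\top M_su=0$ and $|v^\top Hu|^2\le(u^\top Bu)(v^\top Bv)$. Hence
\[
\tau^2\rho^4\cos^2\phi_s\sin^2\phi_s\le(1+\epsilon-\rho^2\cos^2\phi_s)(1+\epsilon-\rho^2\sin^2\phi_s),
\]
which rearranges to
\[
\sin^22\phi_s\le\frac{4(1+\epsilon)(1+\epsilon-\rho^2)}{\rho^4(\tau^2-1)} .
\]
As $\epsilon\to0$, the right side tends to $\sin^22\Phi_k<1$. So $\phi_s$ never equals $\pi/4$, and by continuity $\phi_1<\pi/4$. It follows that $\angle(\hat\gamma,\gamma)\le\Phi_k+o_P(1)$. The loss is bounded, so the bound on $\mathcal R$ follows.

If $\hat\gamma$ is computed without cluster $1$, then (F1) gives $\hat\gamma^\top\gamma_1=\rho\,\hat\gamma^\top\gamma+o_P(1)$. This proves the bound on $\mathcal R_1$.
\end{proof}

\subsection{A comparison inequality}
\label{app:compare}

This section shows that the leading eigenvector can be moved at very little cost in information, provided that $k$ spectral moments are preserved. Assume $N/p\to0$.

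Fix distinct nodes $u_0,\dots,u_k\in[-r,r]$, and let $\ell_l=\prod_{j\ne l}(1-u_j)/(u_l-u_j)$. Lagrange interpolation gives
\begin{equation}\label{eq:lagrange}
\sum_{l=0}^k\ell_lu_l^j=1,\qquad j=0,\dots,k .
\end{equation}
Let $\Lambda=\diag(1,u_0I_{p_0},\dots,u_kI_{p_k})$ be $p\times p$, with every $p_l\ge c_0p$.

Consider a $p\times2$ matrix $V$ with orthonormal columns, first row $z^\top$, and row blocks $V_0,\dots,V_k$ matching those of $\Lambda$. Its \emph{profile} is $\cW=(z,W_0,\dots,W_k)$, where $W_l=V_l^\top V_l$. Every tuple with $W_l\succeq0$ and $zz^\top+\sum_lW_l=I_2$ is a profile.

Fix a $p\times2$ matrix $F=(e,f)$ with orthonormal columns. Draw $O$ uniformly from the orthogonal matrices with $OV=F$. Let $U=O\Lambda O^\top$, and let $v$ be the first column of $O$, so that $Uv=v$. Two matrices $V$ with the same profile differ by orthogonal transformations within the blocks, and these commute with $\Lambda$. The law of $(U,v)$ therefore depends only on $F$ and $\cW$; call it $\mu(F,\cW)$. It is invariant under orthogonal transformations that fix $F$. Moreover, for any function $h$,
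\begin{equation}\label{eq:spectral}
F^\top v=z,\qquad F^\top h(U)F=h(1)zz^\top+\sum_lh(u_l)W_l .
\end{equation}

For $z'\in\R^2$, let $\cW[z']$ be the tuple with first entry $z'$ and matrices
\[
W_l-\ell_l(z'z'^\top-zz^\top),\qquad l=0,\dots,k .
\]
It is a profile whenever these matrices are positive semidefinite. By~\eqref{eq:lagrange}, it has the same moments $F^\top U^jF$, $j\le k$, as $\cW$.

Let $g_1,\dots,g_N$ be numbers with $c+g_tu\in[K^{-1},K]$ for all $u\in[-r,1]$. Draw $U$ from $\mu(F,\cW)$, and then a $p\times N$ matrix with independent columns $\mathcal N(0,cI+g_tU)$. Let $P_\cW$ be the marginal law of this matrix.

\begin{lemma}\label{lem:compare}
Fix $\delta>0$. Suppose that all matrices of $\cW[z+s(z'-z)]$ are at least $\delta I_2$ for every $s\in[0,1]$. Then
\[
\KL(P_{\cW[z']}\,\|\,P_\cW)\le CN(N/p)^k .
\]
\end{lemma}

The proof needs one preliminary bound. Let $c'=c-1/(2K)$, and let $X$ be $p\times N$ with independent columns $\mathcal N(0,c'I+g_t\Lambda)$. Its entries are independent, with variances in $[1/(2K),K]$. Call the first row, and the first two rows of each block, \emph{active}.

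\begin{lemma}\label{lem:stein}
Let $V\in\R^{p\times2}$ and $a\in\R^p$ vanish outside the active rows, and suppose $V^\top\Lambda^ja=0$ for $j=0,\dots,k$. Then
\[
\big\|\E(X^\top a\mid V^\top X,\,X^\top X)\big\|_{L^4}\le C|a|\sqrt N\,(N/p)^{k/2}.
\]
\end{lemma}

\begin{proof}
For $k=0$ this is Jensen's inequality, so let $k\ge1$. For $A\in\R^{2\times N}$ and symmetric $\Theta\in\R^{N\times N}$, put
\[
\chi=\exp\big\{\ii\,\tr(A^\top V^\top X)+\tfrac{\ii}{2}\tr(\Theta X^\top X)\big\},\qquad h(a)=\E(\chi X^\top a).
\]
The gradient of $\chi$ in $X$ is $\ii(VA+X\Theta)\chi$. Apply Gaussian integration by parts to each column. The term containing $A$ vanishes, because $V^\top a=V^\top\Lambda a=0$. What remains is
\[
h(a)=M_0(\ii\Theta)h(a)+M_1(\ii\Theta)h(\Lambda a),\qquad M_0=c'I_N,\quad M_1=\diag(g_1,\dots,g_N).
\]
The same identity holds with $\Lambda^ja$ in place of $a$, for $j\le k-1$. Iterating it gives
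\begin{equation}\label{eq:iterate}
h(a)=\sum_{\sigma\in\{0,1\}^k}M_{\sigma_1}(\ii\Theta)\cdots M_{\sigma_k}(\ii\Theta)\,h(\Lambda^{\sigma_1+\dots+\sigma_k}a).
\end{equation}

We now replace each factor $\ii\Theta$ by a small random matrix. Choose $k$ disjoint groups of $\nu=\lfloor(p_0-2)/k\rfloor$ inactive rows in block $0$. Their Gram matrices $G_1,\dots,G_k$ are independent $N\times N$ Wishart matrices. Their density is proportional to $(\det G)^{(\nu-N-1)/2}\exp\{-\tr(\Gamma^{-1}G)/2\}$, where $\Gamma=\diag(c'+g_tu_0)$. Since $\nu>N+3$, this density is $C^1$ when extended by zero. Integration by parts, as in \citet{haff}, gives
\[
\E\big\{\Xi_je^{\ii\tr(\Theta G_j)/2}\big\}=\ii\Theta\,\E e^{\ii\tr(\Theta G_j)/2},\qquad
\Xi_j=\Gamma^{-1}-(\nu-N-1)G_j^{-1}.
\]
The variable $\chi$ is a product of independent factors: one from the active rows, one from each group, and one from the remaining rows. Each $X^\top\Lambda^ja$ involves only active rows. So~\eqref{eq:iterate} says that $\E(\chi X^\top a)=\E(\chi\xi)$, where
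\[
\xi=\sum_{\sigma\in\{0,1\}^k}M_{\sigma_1}\Xi_1\cdots M_{\sigma_k}\Xi_k\,X^\top\Lambda^{\sigma_1+\dots+\sigma_k}a .
\]
This holds for all $A$ and $\Theta$. By uniqueness of the Fourier transform, $X^\top a$ and $\xi$ have the same conditional expectation given $(V^\top X,X^\top X)$.

It remains to bound $\|\xi\|_{L^4}$. Write $G_j=\Gamma^{1/2}Z^\top Z\Gamma^{1/2}$ with $Z$ standard Gaussian. Then
\[
\Gamma^{1/2}\Xi_j\Gamma^{1/2}=\nu(Z^\top Z)^{-1}\Big\{\frac{Z^\top Z}{\nu}-I+\frac{N+1}{\nu}I\Big\}.
\]
By (F3), $\|\Xi_j\|$ has $L^4$ norm at most $C\sqrt{N/p}$. Also $\|X^\top\Lambda^ja\|_{L^4}\le C|a|\sqrt N$. The random factors in each term of $\xi$ are independent, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\textit{Step 1: reduction to transport.}
Let $P'_\cW$ be defined as $P_\cW$, with $c'$ in place of $c$. Then $P_\cW$ is the convolution of $P'_\cW$ with white Gaussian noise of variance $1/(2K)$. By (F5), it suffices to prove
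\begin{equation}\label{eq:W2}
d_W(P'_{\cW[z']},P'_\cW)\le C\sqrt N(N/p)^{k/2}.
\end{equation}

\textit{Step 2: a path between the two laws.}
Let $z_s=z+s(z'-z)$, and let $W_l(s)$ be the matrices of $\cW[z_s]$. Define $V(s)$, supported on the active rows, as follows. Its first row is $z_s^\top$. Its two active rows in block $l$ form the solution of the linear equation
\[
\dot V_l=-\ell_lV_lW_l(s)^{-1}z_s\dot z_s^\top,\qquad V_l(0)=W_l(0)^{1/2}.
\]
Both $V_l^\top V_l$ and $W_l(s)$ solve $\dot M=-\ell_l\{MW_l(s)^{-1}z_s\dot z_s^\top+\dot z_sz_s^\top W_l(s)^{-1}M\}$ with the same initial value, so they are equal. Thus $V(s)$ has profile $\cW[z_s]$, and $\|\dot V\|_F\le C$. By~\eqref{eq:lagrange},
\begin{equation}\label{eq:orth}
V^\top\Lambda^j\dot V=\Big(1-\sum_l\ell_lu_l^j\Big)z_s\dot z_s^\top=0,\qquad j=0,\dots,k .
\end{equation}

Choose an orthogonal $R_0$ with $R_0V(0)=F$, and solve $\dot R_s=R_s(V\dot V^\top-\dot VV^\top)$. Then $R_s$ is orthogonal, and $R_sV(s)=F$ because $V^\top\dot V=0$. Let $Q$ be uniform on the orthogonal matrices that fix $F$, independent of $X$. Put $O_s=QR_s$ and $Y_s=O_sX$. Then $Y_s$ has law $P'_{\cW[z_s]}$, and
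\[
\dot Y_s=F\dot V^\top X-O_s\dot VV^\top X .
\]

\textit{Step 3: the conditional velocity.}
Fix $s$. Let $X_\perp=(I-VV^\top)X$ and $Y_\perp=O_sX_\perp=(I-FF^\top)Y_s$. Given $(X,Y_s)$, the matrix $O_s$ is uniform subject to $O_sV=F$ and $O_sX=Y_s$. Its conditional mean therefore vanishes on the orthogonal complement of the columns of $(V,X)$. Since $V^\top\dot V=0$, the projection of $\dot V$ onto those columns is $X_\perp(X_\perp^\top X_\perp)^{-1}X^\top\dot V$. Hence
\[
\E(O_s\dot V\mid X,Y_s)=Y_\perp(Y_\perp^\top Y_\perp)^{-1}X^\top\dot V .
\]
The pair $(V^\top X,X^\top X)=(F^\top Y_s,Y_s^\top Y_s)$ is a function of $Y_s$. Conversely, the law of $Y_s$ given $X$ depends only on this pair. Therefore
\[
\zeta:=\E(X^\top\dot V\mid Y_s)=\E(X^\top\dot V\mid V^\top X,X^\top X),
\]
and
\[
\E(\dot Y_s\mid Y_s)=F\zeta^\top-Y_\perp(Y_\perp^\top Y_\perp)^{-1}\zeta\,V^\top X .
\]
The Frobenius norm of this matrix is at most
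\[
\|\zeta\|_F\big\{1+\|V^\top X\|\,\|(X_\perp^\top X_\perp)^{-1}\|^{1/2}\big\}.
\]
By~\eqref{eq:orth}, Lemma~\ref{lem:stein} applies to both columns of $\dot V$. So $\|\zeta\|_F$ has $L^4$ norm at most $C\sqrt N(N/p)^{k/2}$. The matrix $X_\perp^\top X_\perp$ dominates the Gram matrix of the inactive rows of block $0$. By (F3), the factor in braces has $L^4$ norm at most $1+C\sqrt{N/p}$. The Cauchy--Schwarz inequality and (F4) now give~\eqref{eq:W2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(ii)}
\label{app:lower}

\begin{proof}
The hypothesis implies $N/p\to0$. We construct models with $\gamma=e\cos\phi+f\sin\phi$, where $e$ is fixed and the data carry almost no information about the unit vector $f\perp e$.

\textit{Step 1: the limiting profiles.}
Write $\tau=\tau_k$. Take $u_l=r\cos(l\pi/k)$, or $u_0=0$ if $k=0$. Then $\ell_l$ has sign $(-1)^l=\mathcal T_k(u_l/r)$. By~\eqref{eq:lagrange}, $\sum_l\ell_l=1$ and $\sum_l|\ell_l|=\tau$.

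If $\rho^2(1+\tau)<2$, let $\phi=\pi/2$. Otherwise fix any $\phi\in(0,\Phi_k)$. Put $A=\rho^2\cos^2\phi$ and $B=\rho^2\sin^2\phi$. We claim that there are $a_l,b_l>0$ with $\sum_la_l=1-A$, $\sum_lb_l=1$ and
\begin{equation}\label{eq:pd}
\begin{pmatrix}a_l&-s\ell_l\sqrt{AB}\\-s\ell_l\sqrt{AB}&b_l-s^2\ell_lB\end{pmatrix}\succ0\qquad\text{for all $l$ and all } s\in[0,1].
\end{equation}

In the first case, $A=0$ and $B\sum_l\max(\ell_l,0)=\rho^2(1+\tau)/2<1$. So we can take $a_l=b_l>B\max(\ell_l,0)$.

In the second case, $\phi<\Phi_k<\pi/4$ gives $\tau^2AB<(1-A)(1-B)$ and $B<A$. Together these imply $\tau B<1-B$. With $\pi_l=|\ell_l|/\tau$, set
\[
a_l=\pi_l(1-A),\qquad b_l=\pi_l(1-B)+\ell_lB>0 .
\]
The determinant in~\eqref{eq:pd} is affine in $s^2$. It equals $a_lb_l>0$ at $s=0$, and $\pi_l^2\{(1-A)(1-B)-\tau^2AB\}>0$ at $s=1$. This proves the claim.

Let $\cW^*$ be the profile with first entry $(\sqrt A,0)^\top$ and matrices $\diag(a_l,b_l)$. The matrices in~\eqref{eq:pd} are those of $\cW^*[(\sqrt A,s\sqrt B)^\top]$.

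\textit{Step 2: a reference law that does not depend on $f$.}
Choose the block sizes so that $p_l/p\to b_l$. Fix a unit vector $v_0$ with first coordinate $\sqrt A$ and squared norm $a_l$ in block $l$. Let $O$ be uniform subject to $Ov_0=e$, and let $\mu_0$ be the law of $O\Lambda O^\top$.

For a unit vector $f\perp e$, let $F=(e,f)$, and let $\cW$ be the random profile of $(v_0,O^\top f)$. Conditioning on $O^\top f$ shows that $\mu_0$ is the mixture, over $\cW$, of the laws of $U$ under $\mu(F,\cW)$. The vector $O^\top f$ is uniform on the unit sphere of $v_0^\perp$. By concentration on the sphere, $\cW$ lies within any fixed distance of $\cW^*$ with probability at least $1-Ce^{-c_0p}$.

\textit{Step 3: the models.}
Let $\gamma=e\cos\phi+f\sin\phi$. Independently of $\cW$, draw $z'$ from the law of $F^\top\tilde\gamma$, where $\tilde\gamma\sim\mathrm{vMF}(\gamma,\kappa)$. By (F1), $z'$ concentrates exponentially at $(\sqrt A,\sqrt B)^\top$. By~\eqref{eq:pd} and continuity, there is a fixed $\delta>0$ for which $(\cW,z')$ satisfies the hypothesis of Lemma~\ref{lem:compare} with probability at least $1-Ce^{-c_0p}$. On this event put $\cW'=\cW[z']$. Otherwise let $\cW'$ have first entry $z'$ and all matrices equal to $(I_2-z'z'^\top)/(k+1)$.

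Independently for each cluster, draw $\cW'$ in this way, draw $(U_i,\gamma_i)$ from $\mu(F,\cW')$, and set
\begin{equation}\label{eq:hard}
\Sigma_{ij}=cI+g(x_{ij})U_i .
\end{equation}
The vector $F^\top\gamma_i=z'$ has the law of $F^\top\tilde\gamma$. Both $\gamma_i$ and $\tilde\gamma$ have laws invariant under orthogonal transformations that fix $F$. Hence $\gamma_i$ is exactly $\mathrm{vMF}(\gamma,\kappa)$. Also $\Sigma_{ij}\gamma_i=\exp(x_{ij}^\top\beta^\circ)\gamma_i$ and $D_i=U_i$. By Assumption~\ref{as:regime}(a), the model belongs to $\cP$.

\textit{Step 4: the population direction.}
Let $P_f$ be the law of all the data under this model. Let $P_0$ be their law when the $U_i$ in~\eqref{eq:hard} are drawn from $\mu_0$. Condition on the covariates, and use joint convexity over the pair $(\cW',\cW)$. Lemma~\ref{lem:compare} applies on the good event, and (F5) gives the bound $CpN$ off it. Thus
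\[
\KL(P_f\|P_0)\le Cm\{N(N/p)^k+pNe^{-c_0p}\}\le Cp\cdot m(N/p)^{k+1}=o(p).
\]
Give $f$ the uniform prior on the unit sphere of $e^\perp$. By (F6), every estimator satisfies $\hat\gamma^\top f=o_P(1)$, so $|\hat\gamma^\top\gamma|\le\cos\phi+o_P(1)$. Therefore $\liminf\mathcal R\ge\phi$.

\textit{Step 5: the cluster-specific direction.}
Write $\gamma_1=Fz'+(1-|z'|^2)^{1/2}u$. Condition on $f$, the profile of cluster $1$, the covariates and the other clusters. Then $u$ is uniform on the unit sphere orthogonal to $F$. Let $H$ be the reflection that exchanges two possible values $u$ and $\tilde u$. It fixes $F$, so the law of $U_1$ given $\tilde u$ is the law of $HU_1H$ given $u$. The difference $HU_1H-U_1$ has rank at most two and norm at most two. By (F5), the two conditional laws of the data have divergence at most $CN=o(p)$.

So (F6) gives $\hat\gamma_1^\top u=o_P(1)$, and Step 4 gives $\hat\gamma_1^\top f=o_P(1)$. Consequently $|\hat\gamma_1^\top\gamma_1|\le\rho\cos\phi+o_P(1)$, and $\liminf\mathcal R_1\ge\arccos(\rho\cos\phi)$. In the second case of Step 1, let $\phi$ increase to $\Phi_k$ to finish the proof.
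\end{proof}

We also verify the remark on condition (A4) of \citet{green}. Let $\eta=x^\top\beta^\circ$ be nonconstant. The condition asks that $\gamma_i$ correspond to a simple smallest generalized eigenvalue of $\E(e^{-\eta}\Sigma_{ij}\mid U_i)/2$ relative to $\E(\Sigma_{ij}\mid U_i)$. Under~\eqref{eq:hard}, an eigenvalue $u$ of $U_i$ gives the generalized eigenvalue
\[
\frac{c(1-u)\E e^{-\eta}+u}{2\{c(1-u)+u\E e^{\eta}\}} .
\]
For $u<1$ this exceeds its value at $u=1$, because $\E e^{-\eta}\,\E e^{\eta}>1$.

\subsection{Proof of Theorem~\ref{thm:consistent}}
\label{app:consistent}

\begin{proof}
\textit{Necessity in part (i).}
If~\eqref{eq:iff} fails, then $m\le\Delta^k$ along a subsequence, for some $k$. We may enlarge $k$ so that $\rho^2(1+\tau_k)>2$. Along the subsequence $\Delta\to\infty$, because $m\to\infty$. So $m/\Delta^{k+1}\to0$, and Theorem~\ref{thm:exact}(ii) gives $\liminf\mathcal R\ge\Phi_k>0$ there.

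\textit{Sufficiency in parts (i) and (ii).}
Under~\eqref{eq:iff}, Lemma~\ref{lem:noise} applies for every fixed $k$. By (C1) and (C2), $\beta_i$ lies in the compact set $\mathcal B=\{b:|x^\top b|\le\log K\text{ almost surely}\}$. The map $\varphi(b)=\E\{x(e^{x^\top b}-c)\}$ is the gradient of a strictly convex function, so it has a continuous inverse on $\varphi(\mathcal B)$. For $l\le q$, let $G_{il}$ be the effect matrix whose weight is the $l$th coordinate of $x$. Then $G_{il}\gamma_i=\varphi_l(\beta_i)\gamma_i$.

Let $\psi$ be the constant $1$ or a coordinate function on $\mathcal B$, and fix $\epsilon>0$. Choose a polynomial $Q$ with $|Q\circ\varphi-\psi|\le\epsilon$ on $\mathcal B$. Fix an order for the factors in each of its monomials. Then $Q_i=Q(G_{i1},\dots,G_{iq})$ is defined, and its norm is at most a constant $C_Q>0$. Let $C_D\ge1$ bound $\|D_i\|$. Choose a polynomial $P$ that is within $\epsilon/C_Q$ of $0$ on $[-r,r]$ and of $1$ on $[1,C_D]$. Then
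\[
\|Q_iP(D_i)-\psi(\beta_i)\gamma_i\gamma_i^\top\|\le2\epsilon .
\]
Apply Lemma~\ref{lem:noise} to each monomial of $Q_iP(D_i)$, use~\eqref{eq:lln}, and let $\epsilon\to0$ slowly with $p$. After symmetrizing, this gives statistics $\hat M_\psi$ with
\[
\|\hat M_\psi-\E\psi(\beta_1)\,\rho^2\gamma\gamma^\top\|=o_P(1).
\]
The leading eigenvector $\hat\gamma$ of $\hat M_1$ is consistent for $\gamma$. The ratio $\hat\gamma^\top\hat M_\psi\hat\gamma/\hat\gamma^\top\hat M_1\hat\gamma$ is consistent for $\E\psi(\beta_1)$, which gives each coordinate of $\beta$.

\textit{Part (iii).}
Suppose~\eqref{eq:iff} fails. Along a subsequence, $m$ is bounded by a power of $p$. Since $N/p\le p^{-\epsilon/(1+\epsilon)}$, we can fix $k\ge1$ with $mN(N/p)^k\to0$ along it. Lemma~\ref{lem:compare} keeps the spectrum fixed, while we now need to change the leading eigenvalue. We therefore apply it in dimension $p+1$ and delete the last coordinate.

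Take $u_l=(r/2)\cos(l\pi/k)$ and blocks of nearly equal size. Let $F=(\gamma,f)$, where $\gamma$ is padded with a zero and $f$ is the last coordinate vector. Let $\cW$ be the profile with first entry $z_*=(\rho,0)^\top$ and all matrices equal to $(I_2-z_*z_*^\top)/(k+1)$. For $z$ in a small fixed ball $\mathcal D$ around $z_*$, the matrices of $\cW[z]$ are uniformly positive definite. Since $\cW[z][z']=\cW[z']$, Lemma~\ref{lem:compare} applies to any two of these profiles.

Draw $U$ from $\mu(F,\cW[z])$, and let $\tilde U$ be its leading $p\times p$ submatrix. By interlacing, all eigenvalues of $\tilde U$ except the largest lie in $[-r/2,r/2]$.

If $z=(z_1,0)^\top$, the leading eigenvector of $U$ is orthogonal to $f$. So $\tilde U$ has largest eigenvalue $1$, with a unit eigenvector $v$ satisfying $\gamma^\top v=z_1$.

Now let $z=(z_1,\eta)^\top$ with $\eta>0$ small, and put $d_l=(k+1)^{-1}-\ell_l\eta^2>0$. By~\eqref{eq:spectral},
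\[
f^\top(U-\lambda I)^{-1}f=\frac{\eta^2}{1-\lambda}+\sum_l\frac{d_l}{u_l-\lambda}.
\]
This increases from $-\infty$ to $\infty$ on $(r/2,1)$. Its zero $\lambda_\eta$ does not depend on $z_1$, and $0<1-\lambda_\eta\le C\eta^2$. Normalize $(U-\lambda_\eta I)^{-1}f$ to a unit vector $v$. It is orthogonal to $f$, so it is an eigenvector of $\tilde U$ with eigenvalue $\lambda_\eta$. By~\eqref{eq:spectral} again, $\gamma^\top v=z_1h_\eta$, where
\[
h_\eta=\Big\{\frac{\eta}{1-\lambda_\eta}-\sum_l\frac{\eta\,\ell_l}{u_l-\lambda_\eta}\Big\}
\Big\{\frac{\eta^2}{(1-\lambda_\eta)^2}+\sum_l\frac{d_l}{(u_l-\lambda_\eta)^2}\Big\}^{-1/2}.
\]
As $\eta\to0$, we have $\eta/(1-\lambda_\eta)\to\infty$ and hence $h_\eta\to1$. In both cases, invariance shows that the part of $v$ orthogonal to $\gamma$ in $\R^p$ has a uniform direction.

Fix a small $\eta$. For each cluster, draw $a$ from the law of $\gamma^\top\tilde\gamma$, where $\tilde\gamma\sim\mathrm{vMF}(\gamma,\kappa)$ in $\R^p$. The first model uses $z=(a,0)^\top$, the second uses $z=(a/h_\eta,\eta)^\top$, and both set $\gamma_i=v$. By (F1), both points lie in $\mathcal D$ except with probability $Ce^{-c_0p}$. In the exceptional case, draw $\gamma_i$ uniformly subject to $\gamma^\top\gamma_i=a$, and let $\tilde U_i$ be $\gamma_i\gamma_i^\top$ in the first model and $\lambda_\eta\gamma_i\gamma_i^\top$ in the second. In both models $\gamma_i$ is exactly $\mathrm{vMF}(\gamma,\kappa)$. Set
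\[
\Sigma_{ij}=cI+g(x_{ij})\tilde U_i/\lambda_\eta .
\]

The variance along $\gamma_i$ is $c+sg(x)$, with $s=1/\lambda_\eta$ in the first model and $s=1$ in the second. Because $x_1$ is binary, this variance is log-linear in $x$. For small $\eta$, Assumption~\ref{as:regime}(a) gives (C1), and $D_i=\tilde U_i/\lambda_\eta$ satisfies (C3). So both models belong to $\cP$.

Let $g^{(0)}$ and $g^{(1)}$ be the values of $g$ at $x_1=0$ and $x_1=1$. They differ, because $\E w=0$ and $\E(wg)=1$. The slope $\log\{(c+sg^{(1)})/(c+sg^{(0)})\}$ is therefore strictly monotone in $s$. So the two slopes differ by a positive constant that does not depend on $p$.

Deleting a coordinate cannot increase divergence. As in Step 4 of Section~\ref{app:lower}, the two laws of the data have divergence at most $CmN(N/p)^k$, which tends to zero along the subsequence. By Pinsker's inequality, no estimator of the slope is consistent under both models.
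\end{proof}

\end{document}
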